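\documentclass[letterpaper, 10 pt, conference, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\J}{\boldsymbol{J}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\nz}{\boldsymbol{\zeta}}
\newcommand{\dl}{\boldsymbol{\Delta}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Worst-Case Analysis of Opto-Electronic Coherent Ising Machines: A Tight Logarithmic Barrier for Monotone Open-Loop Operation}
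\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a coherent Ising machine is more than a heuristic depends on what it guarantees on every instance. An earlier analysis of the opto-electronic machine linearises its transfer function and assumes a Polyak--\L{}ojasiewicz inequality. We drop both, and determine up to a constant factor the best guarantee of any \emph{monotone open-loop} machine: one whose spins follow a common, predetermined rule and respond monotonically to their local fields. This class allows arbitrary memory, noise levels and schedules. It contains the exact opto-electronic machine with non-negative gains, as long as the modulator is not overdriven. For fixed $\epsilon>0$ and large $n$, we give a single $n$-spin instance, with unfrustrated couplings and an external field, on which every such machine obtains only an $O(1/\log n)$ fraction of the ground-state energy in $\exp(n^{1-\epsilon})$ iterations, with high probability. Conversely, with a modified transfer function, fixed gains and polynomially small noise, the machine obtains an $\Omega(1/\log n)$ fraction on every instance in polynomial time, the same order as semidefinite programming. Two further results need neither monotonicity nor a field. With any fixed noise floor and any gain schedule, the unmodified machine started from rest does asymptotically no better than a random cut on a certain weighted complete bipartite graph, for the same number of iterations. And on suitable instances, every machine with a smooth, confining, pairwise energy and a spin-wise read-out has a second-order stable state that is essentially no better than the semidefinite integrality gap. No complexity assumption is used.
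\end{abstract}

\section{Introduction}\label{sec:intro}

Ising machines are physical systems built to find low-energy configurations of the Hamiltonian
\begin{equation}\label{eq:E}
E(\s)=\tfrac12\s^\top\J\s+\h^\top\s,\qquad \s\in\{\pm1\}^n,
\end{equation}
which encodes Max-Cut and many other combinatorial problems\,\cite{mohseni}. Coherent Ising machines (CIMs) represent each spin by an analog amplitude, and repeatedly feed the gradient of $E$ back through a nonlinear element. Among the simplest is the opto-electronic oscillator (OEO) based machine of B\"ohm et al.\,\cite{bohm2019}. Its measured and simulated performance depends strongly on the gains and on the choice of nonlinearity\,\cite{bohm2021}, and external fields are known to cause difficulty for analog machines\,\cite{deprins}.

Pramanik, Chatterjee and Oza\,\cite{pco} asked whether this machine comes with a guarantee. They added the external field directly to the feedback, identified the linearised machine with noisy gradient descent, and proved convergence of the relaxed objective under a Polyak--\L{}ojasiewicz (PL) inequality. They left open general transfer functions, general self-feedback, and the rounding of amplitudes to spins. The PL inequality is itself a strong restriction, since it makes every stationary point optimal. It fails for every non-trivial Ising problem with $\h=\boldsymbol0$, where the origin is stationary. The underlying question therefore remains: with the best transfer function and the best schedule, what fraction of the ground-state energy can such a machine guarantee?

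For digital algorithms there are well-known benchmarks. Semidefinite programming (SDP) guarantees an $\Omega(1/\log n)$ fraction\,\cite{nrt,megretski,cw}, and this is the order of its integrality gap\,\cite{ammn}. For Max-Cut it guarantees a fraction $\alpha_{\rm GW}\approx0.878$ of the largest cut\,\cite{gw}, which again matches the gap\,\cite{fs}. Hardness results for general algorithms, such as\,\cite{abhks}, rest on complexity assumptions, and do not say whether a particular machine fails on easy instances.

Less is known for the machines. Random couplings have been studied by the methods of statistical physics\,\cite{yamamura,zhou}. Oscillator machines have been related to low-rank relaxations\,\cite{erementchouk}, whose stable states approach the SDP value as the rank grows\,\cite{mei}. For suitable scalar potentials, local minima correspond to one-flip optima\,\cite{banerjee} and global minima to ground states\,\cite{liu}. The closest unconditional lower bounds that we know are those of Chen et al.\,\cite{chen}, who treat simulated annealing for independent sets under arbitrary temperature schedules. They fix the update rule, whereas our main bound holds for all monotone rules at once and is matched by one of them.

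\section{OEO-based Coherent Ising Machines}\label{sec:ECIM}

Following\,\cite{pco}, we call the OEO-based machine the ECIM. Its Mach--Zehnder modulator has the response $\cos^2(u-\frac\pi4)-\frac12=\frac12\sin2u$. We double the amplitudes so that $\x\in[-1,1]^n$, and absorb the resulting factors of two into $\h$ and the noise. The exact iteration is then
\begin{align}
\y^{(k)}&=-\nabla E(\x^{(k)})=-(\J\x^{(k)}+\h),\label{eq:y}\\
\boldsymbol f^{(k)}&=\alpha_k\x^{(k)}+\beta_k\y^{(k)},\label{eq:f}\\
\x^{(k+1)}&=\sin\big(\boldsymbol f^{(k)}+\sigma_k\nz^{(k)}\big).\label{eq:ECIM}
\end{align}
Here $\y^{(k)}$ is the vector of local fields, $\boldsymbol f^{(k)}$ is the feedback, and the $\nz^{(k)}$ are independent standard Gaussian vectors. Scalar functions and powers act element-wise. The machine of\,\cite{bohm2019} has constant parameters. The modified machine of\,\cite{pco} has $\alpha_k=1$, decreasing $\beta_k$, and $\sigma_k$ proportional to $\beta_k$.

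We say that the modulator is \emph{overdriven} at iteration $k$ if $|f_i^{(k)}|>\pi/2$ for some $i$. This is a condition on the feedback alone, and puts no limit on the noise. The linear regime of\,\cite{pco} is far from being overdriven.

\section{Main Contributions}\label{sec:contri}

Our principal result is that the best worst-case fraction of the ground-state energy attainable by a monotone open-loop machine is $\Theta(1/\log n)$. This holds for every iteration budget between a fixed polynomial and $\exp(n^{1-\epsilon})$, with $\epsilon$ fixed. It has two halves.
\begin{enumerate}
\item Theorem\,\ref{thm:mono} gives one instance, with an external field, on which every such machine obtains only $O(1/\log n)$. The machine may be designed with full knowledge of the instance, and the instance can be solved exactly by a minimum-cut computation. A variant with equal weighted degrees covers degree normalisation and closed-loop control, for machines that forget their past within $n^{1-\epsilon}$ iterations.
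\item Theorem\,\ref{thm:pos} attains $\Omega(1/\log n)$ on every instance, rounding included. It uses one amplitude per spin, fixed gains, polynomially small noise, and a modified transfer function. The PL assumption is replaced by a second-order inequality that holds for all Ising problems (Lemma\,\ref{lem:stable}).
\end{enumerate}
Two more theorems concern zero field and machines that need not be monotone. Theorem\,\ref{thm:noise} shows that overdriving does not give the ECIM a constant fraction if its noise has a fixed floor. Theorem\,\ref{thm:pair} turns SDP integrality gaps into poor second-order stable states of every smooth pairwise machine. All the results are worst-case and asymptotic, and we have not optimised constants or exponents.

\section{Preliminary Remarks and Assumptions}\label{sec:pre}

We use the following conventions throughout.
\begin{enumerate}
\item $\J$ is symmetric with zero diagonal, and $(\J,\h)\neq(\boldsymbol0,\boldsymbol0)$. An asymmetric matrix is replaced by its symmetric part, as in\,\cite{pco}. We write $\|\cdot\|$ for the $l_2$ norm and the associated operator norm.
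\item $E$ is affine in each coordinate. Its minimum $E^*<0$ over $\{\pm1\}^n$ is therefore also its minimum over $[-1,1]^n$. If $\rr$ has independent coordinates, then $\ex[E(\rr)]=E(\ex[\rr])$.
\item The \emph{ratio} of $\x\in[-1,1]^n$ is $E(\x)/E^*$. A ground state has ratio $1$, and a random guess has expected ratio $0$.
\item We use Hoeffding's inequality in this form: an average of $m$ independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-mt^2/2}$.
\end{enumerate}
The machines are defined as follows.
\begin{enumerate}
\item In a \emph{monotone open-loop machine}, the spins carry independent and identically distributed seeds $\omega_i$, which contain their initial states and all their noise. The amplitude and the read-out of spin $i$ are
\begin{equation}\label{eq:mono}
x_i^{(k)}=\Phi_k\big(y_i^{(0)},\dots,y_i^{(k-1)};\omega_i\big),\qquad
r_i^{(k)}=R_k\big(y_i^{(0)},\dots,y_i^{(k-1)};\omega_i\big),
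\end{equation}
with $\y^{(k)}$ given by Eq.\,\eqref{eq:y}. The measurable functions $\Phi_k$ and $R_k$ take values in $[-1,1]$ and are non-decreasing in each field. They may depend on $(\J,\h)$ in any way, but not on $i$. The machine is credited with the best of all the vectors $\pm\rr^{(k)}$ that it produces.
\item In a \emph{closed-loop} monotone machine, a controller also inspects the whole system at each iteration and broadcasts a message of at most $\ln^2n$ bits, such as new gains. The functions $\Phi_k$ and $R_k$ may depend on the messages of iterations $0,\dots,k-1$ in any way.
\item A machine has \emph{memory $T$} if, for each $k$, there is a set $B_k$ of seeds of probability at most $1/n$ with the following property. For seeds outside $B_k$, the values of $\Phi_k$ and $R_k$ depend only on the seed and on the fields and messages of the last $T$ iterations.
\end{enumerate}

\section{Coherent Ising Machine and Monotonicity}\label{sec:mono}

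By induction on $k$, any iteration $\x^{(k+1)}=\psi_k(\alpha_k\x^{(k)}+\beta_k\y^{(k)}+\sigma_k\nz^{(k)})$ has the form \eqref{eq:mono}, provided that $\alpha_k,\beta_k\ge0$, each $\psi_k:\mathbb R\to[-1,1]$ is non-decreasing, and the initial amplitudes are i.i.d. This includes sigmoid machines and noisy gradient descent projected onto the box. The class also contains their variants with sign feedback\,\cite{deprins}, and heat-bath simulated annealing in which spins are refreshed independently at prescribed rates. The latter has memory $T$ if every refresh probability is at least $(\ln n)/T$. Restarts, thresholding and randomised rounding are allowed as well.

The ECIM needs an argument, because Gaussian noise can always carry the argument of the sine past a turning point.

\begin{lemma}\label{lem:ecim}
Let $\alpha_k,\beta_k,\sigma_k\ge0$ be predetermined, and let the initial amplitudes be i.i.d. Up to the first iteration at which it is overdriven, the ECIM has the same law as a monotone open-loop machine.
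\end{lemma}
\begin{proof}
Let $|f|\le\pi/2$ and let $W_t$ be a Brownian motion. Then $\arcsin(\sin(f+W_t))$ is a reflecting Brownian motion in $[-\pi/2,\pi/2]$ started at $f$. Run two copies from $f\le f'$ independently until they meet, and together afterwards. Their paths are continuous, so they stay ordered. Taking $t=\sigma^2$ shows that the law of $\sin(f+\sigma\zeta)$ is stochastically non-decreasing in $f$ on this interval. Its quantile function $Q_\sigma(f,u)$ is thus non-decreasing in $f$.

Now clip the feedback to $[-\pi/2,\pi/2]$ and set $x_i^{(k+1)}=Q_{\sigma_k}(f_i^{(k)},u_i^{(k)})$, with independent uniform variables $u_i^{(k)}$. This machine is monotone, and its transition law is that of Eq.\,\eqref{eq:ECIM} whenever no clipping occurs.
\end{proof}

\section{Insufficiency of Noise and Scheduling}\label{sec:lower}

In this section we fix $\epsilon\in(0,\frac12]$ and write $T=\lceil n^{1-\epsilon}\rceil$.

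\subsection{With a Monotone Response}

\begin{theorem}\label{thm:mono}
For all sufficiently large $n$, there are two $n$-spin instances with external fields, as follows.
\begin{enumerate}
\item[(a)] The couplings of the first become ferromagnetic when some spins are flipped. On it, every monotone open-loop machine satisfies, with probability at least $1-e^{-T}$,
\begin{equation}\label{eq:barrier}
\frac{E(\pm\rr^{(k)})}{E^*}\le\frac{18}{\epsilon\ln n}\qquad\text{for all }k\le e^{T}.
\end{equation}
\item[(b)] In the second, all couplings are positive and all weighted degrees $\sum_j|J_{ij}|$ are equal. On it, the same conclusion holds for every closed-loop monotone machine with memory $T$.
\end{enumerate}
\end{theorem}

Instance (a) is solvable by one minimum cut\,\cite{picard}. Part (b) applies in particular to the first $T$ iterations of any closed-loop monotone machine.

The idea is that a bounded monotone response cannot be sensitive at many scales at once. We place classes of spins at about $\log n$ field strengths, and let the good configuration alternate in sign from one class to the next. The class means are nearly ordered, so their alternating sum telescopes and is small. The couplings are then too weak to disturb the order. Comparing trajectories with extreme ones is a standard device for monotone chains\,\cite{propp}.

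\begin{proof}
\emph{The instances.} Let $m=\lceil T\ln^5n\rceil$, and let $L$ be the largest even integer with $m3^L\le n$. Then $L=(\epsilon+o(1))\ln n/\ln3$ and $L\le\ln n$. Choose disjoint classes $C_1,\dots,C_L$ of sizes $n_\ell=m3^{L-\ell}$. Together they contain at most $n/2$ spins. Put $a_i=(-1)^\ell/(Ln_\ell)$ for $i\in C_\ell$, and $a_i=0$ outside the classes. Thus $\sum_i|a_i|=1$ and $\sum_ia_i=0$. For $i\ne j$, define
\begin{equation}
J_{ij}=\kappa-\theta_{ij}a_ia_j,\qquad h_i=-\delta|a_i|,\qquad\delta=8/L,
\end{equation}
where $\theta_{ij}=n_\ell/(n_\ell-1)$ if $i$ and $j$ lie in the same class $C_\ell$, and $\theta_{ij}=1$ otherwise. We take $\kappa=0$ in (a), and $\kappa=1/(nL^2)$ in (b).

In (a), flipping the odd classes makes every coupling non-positive. In (b), every coupling is positive, since $\theta_{ij}|a_ia_j|\le2/(Lm)^2<\kappa$. Every row of $\J$ sums to $\kappa(n-1)$, because $\sum_ia_i=0$.

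Let $\bar x_\ell$ be the mean of $\x$ over $C_\ell$. Let $\tilde x_i$ be its mean over the other members of the class of $i$, with $\tilde x_i=0$ outside the classes. Set
\begin{equation}
P(\x)=\sum_ia_ix_i=\frac1L\sum_{\ell=1}^L(-1)^\ell\bar x_\ell .
\end{equation}
Direct substitution gives
\begin{align}
y_i&=\delta|a_i|+a_iP(\x)-a_i^2(x_i-\tilde x_i)+\kappa x_i-\kappa\sum_jx_j,\label{eq:field}\\
E(\x)&=-\tfrac12P(\x)^2+\tfrac12\sum_ia_i^2x_i(x_i-\tilde x_i)-\delta\sum_i|a_i|x_i+\frac\kappa2\Big[\Big(\sum_jx_j\Big)^2-\|\x\|^2\Big].\label{eq:energy}
\end{align}
The second term of Eq.\,\eqref{eq:energy} is non-negative, being a positive combination of the squares $(x_i-x_j)^2$ within classes. Take $x_i=\sgn a_i$ on the classes, and choose the other spins so that $|\sum_jx_j|\le1$. This shows that $E^*\le-\frac12$. On the other hand, if $\x\in[-1,1]^n$ and $|P(\x)|\le3/L$, then $E(\pm\x)\ge-8/L-5/L^2$. Since $16\ln3<18$, it suffices to prove that
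\begin{equation}\label{eq:trap}
|P(\x^{(k)})|\le3/L\quad\text{and}\quad|P(\rr^{(k)})|\le3/L\qquad\text{for all }k\le e^T.
\end{equation}

\emph{A small $P$ orders the fields.} The last term of Eq.\,\eqref{eq:field} is common to all spins. Let $c$ be the value that it takes when $\sum_jx_j$ is rounded to the nearest integer. Then $c=0$ in (a), and $c$ has at most $2n+1$ possible values in (b). For a spin in one of the classes we have $3/(Ln)\le|a_i|\le1/(Lm)$, and hence $2a_i^2+2\kappa\le|a_i|/L$. If $|P(\x)|\le3/L$, it follows that
\[
\big|y_i-c-\delta|a_i|\big|\le4|a_i|/L=\delta|a_i|/2 .
\]
With $t_\ell=\delta3^{\ell-L}/(2Lm)$ for $1\le\ell\le L+1$, this reads
\begin{equation}\label{eq:order}
t_\ell+c\le y_i\le t_{\ell+1}+c\qquad(i\in C_\ell).
\end{equation}

\emph{Reference responses.} A \emph{context} for iteration $k$ is a list of possible values of the shifts $c^{(j)}$ and of the messages over the last $T$ iterations. In (b) there are at most $\exp(2T\ln^2n)$ contexts. In (a) all shifts vanish and there are no messages, so we use a single context and set $B_k=\emptyset$.

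Fix $k$ and a context. For $\omega\notin B_k$, let $\phi_\ell(\omega)$ be the value of $\Phi_k$ when the field at each iteration $j$ is $t_\ell+c^{(j)}$. This is determined by $\omega$ and the context. Extend it to functions $\phi_\ell^+$ and $\phi_\ell^-$ by giving them the values $+1$ and $-1$ on $B_k$. The numbers $\mu_\ell=\ex[\phi_\ell(\omega)\mathbf 1_{\omega\notin B_k}]$ lie in $[-1,1]$, and are within $1/n$ of $\ex[\phi_\ell^\pm]$. By Hoeffding's inequality, each of the bounds
\begin{equation}\label{eq:conc}
\frac1{n_\ell}\sum_{i\in C_\ell}\phi^-_\ell(\omega_i)\ge\mu_\ell-\frac1L,\qquad
\frac1{n_\ell}\sum_{i\in C_\ell}\phi^+_{\ell+1}(\omega_i)\le\mu_{\ell+1}+\frac1L
\end{equation}
fails with probability at most $e^{-m/(8L^2)}\le e^{-T\ln^3n/8}$. These events involve only the seeds, and not the actual trajectory. Take a union bound over $k\le e^T$, over $\ell$, over the contexts, and over the analogous bounds for $R_k$. For large $n$, all of them hold with probability at least $1-e^{-T}$. We work on this event.

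\emph{Ordered fields keep $P$ small.} Suppose that $|P(\x^{(j)})|\le3/L$ for all $j<k$, which is vacuous for $k=0$. Use the context that actually occurred. By Eq.\,\eqref{eq:order} and monotonicity, $\phi_\ell^-(\omega_i)\le x_i^{(k)}\le\phi^+_{\ell+1}(\omega_i)$ for $i\in C_\ell$. Hence $\mu_\ell-1/L\le\bar x_\ell^{(k)}\le\mu_{\ell+1}+1/L$. Pairing consecutive classes gives
\begin{equation}
-\frac2L\le\bar x^{(k)}_{2q}-\bar x^{(k)}_{2q-1}\le\mu_{2q+1}-\mu_{2q-1}+\frac2L,\qquad q=1,\dots,L/2 .
\end{equation}
Summing over $q$, we obtain
\begin{equation}
-1\le LP(\x^{(k)})\le\mu_{L+1}-\mu_1+1\le3 .
\end{equation}
The same argument with $R_k$ bounds $P(\rr^{(k)})$. This proves Eq.\,\eqref{eq:trap} by induction.
\end{proof}

The proof also applies if the feedback multiplies $\h$ by a constant greater than $1$, since we can multiply each $t_\ell$ by that constant. The factor of two absorbed in Sec.\,\ref{sec:ECIM} is therefore immaterial. By Lemma\,\ref{lem:ecim}, both the original and the modified machine of\,\cite{pco} obey Eq.\,\eqref{eq:barrier} on instance (a) until they are first overdriven.

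\subsection{With an Overdriven Modulator}

We now allow gains of any size and sign, and assume instead that the noise has a floor.

\begin{theorem}\label{thm:noise}
For every $\sigma>0$ there is a constant $c_\sigma>0$ such that, for all sufficiently large $n$, the following holds on a positively weighted complete bipartite graph with at most $n$ vertices and $\h=\boldsymbol0$. Run the ECIM from $\x^{(0)}=\boldsymbol0$ with any predetermined $\alpha_k\in\mathbb R$ and $\sigma_k\ge\sigma$, and with any $\beta_k\in\mathbb R$, which may depend on the trajectory so far. With probability at least $1-e^{-T}$, each of the cuts $\sgn(\x^{(k)})$, $1\le k\le e^T$, contains at most a fraction $\frac12+(\ln n)^{-c_\sigma}$ of the total weight.
\end{theorem}

The best cut contains all the weight, and a random cut contains half of it on average.

\begin{proof}
Let $M=\lfloor n/4\rfloor$ and $R=\lfloor n^{\epsilon/3}\rfloor$. For $j=1,\dots,R$, each of the two sides $V_1,V_2$ has a class of $\lceil M/j^2\rceil$ vertices with label $u_i=j$. This uses at most $2(\pi^2M/6+R)\le n$ vertices. Set $J_{ii'}=u_iu_{i'}$ for vertices on opposite sides. Write $P_b(\x)=\sum_{i\in V_b}u_ix_i$ and $A=\sum_{i\in V_1}u_i\ge M\ln R$. A cut $\rr$ contains the fraction $\frac12-P_1(\rr)P_2(\rr)/(2A^2)$ of the weight. Since $|P_2|\le A$, it suffices to bound $|P_1(\rr)|/A$. Below, $C$ denotes constants that depend only on $\sigma$.

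Write $x_i^{(t)}=\sin\varphi_i^{(t)}$, where $\varphi_i^{(t)}$ is the argument in Eq.\,\eqref{eq:ECIM} modulo $2\pi$, and $\varphi_i^{(0)}=0$. In class $j$ of $V_1$,
\[
\varphi_i^{(t+1)}=\alpha_t\sin\varphi_i^{(t)}+j\theta_t+\sigma_t\zeta_i^{(t)},\qquad\theta_t=-\beta_tP_2(\x^{(t)}).
\]
The bound below holds whatever values the $\theta_t$ take. The transition operator of this class acts on a bounded function $g$, with Fourier coefficients $\hat g(l)$, by
\begin{equation}\label{eq:kernel}
\mathcal P_tg=\sum_{l\in\mathbb Z}\hat g(l)\,e^{-\sigma_t^2l^2/2}\,e^{\mathrm ilj\theta_t}\,e_{t,l},\qquad e_{t,l}(\varphi)=e^{\mathrm il\alpha_t\sin\varphi}.
\end{equation}
Let $\nu_t$ be the empirical law of the phases in the class, and let $g_0(\varphi)=\sgn(\sin\varphi)$.

\emph{Sampling errors.} Put $\Delta_t(g)=\nu_{t+1}g-\nu_t\mathcal P_tg$. For fixed $g$, and given the past, this is an average of at least $M/R^2$ independent centred variables. The functions $e_{t,l}$ are deterministic. Apply Hoeffding's inequality to real and imaginary parts, and sum the failure probabilities over all classes, all $t\le e^T$ and all $l$. As $M/R^2$ is of order $n^{1-2\epsilon/3}$, we find that with probability at least $1-e^{-T}$,
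\[
|\Delta_t(g_0)|\le2/\ln n,\qquad|\Delta_t(e_{t+1,l})|\le2(1+|l|)/\ln n
\]
in all these cases. On this event, Eq.\,\eqref{eq:kernel} gives $|\Delta_t(\mathcal P_{t+1}g)|\le C/\ln n$ simultaneously for all $g$ with $|g|\le1$. Let $q\ge1$ be an integer and $k_0=\max(k-q,0)$. Telescoping,
\begin{equation}\label{eq:tele}
\big|\nu_kg_0-\nu_{k_0}\mathcal P_{k_0}\cdots\mathcal P_{k-1}g_0\big|
\le\sum_{t=k_0}^{k-1}\big|\Delta_t(\mathcal P_{t+1}\cdots\mathcal P_{k-1}g_0)\big|\le\frac{Cq}{\ln n}.
\end{equation}

\emph{Loss of memory.} The density $\varrho_t$ of $\sigma_t\zeta$ modulo $2\pi$ is at least $\eta/(2\pi)$, where $\eta\in(0,1)$ depends only on $\sigma$. Each $\mathcal P_t$ therefore shrinks the oscillation of a real function by the factor $1-\eta$. Replacing $\nu_{k_0}$ in Eq.\,\eqref{eq:tele} by the point mass at $0$ costs at most $2(1-\eta)^q$, and costs nothing if $k_0=0$. The resulting approximation to $\nu_kg_0$ is $F(j\boldsymbol\theta)$, where $\boldsymbol\theta=(\theta_{k_0},\dots,\theta_{k-1})$ and, with $\varphi_{k_0}=0$,
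\[
F(\boldsymbol\vartheta)=\int g_0(\varphi_k)\prod_{t=k_0}^{k-1}\varrho_t(\varphi_{t+1}-\alpha_t\sin\varphi_t-\vartheta_t)\,d\varphi_{k_0+1}\cdots d\varphi_k .
\]
The function $F$ is the same for all classes.

\emph{Cancellation between classes.} Expanding each $\varrho_t$ in its Fourier series gives $F(\boldsymbol\vartheta)=\sum_{\boldsymbol l}b_{\boldsymbol l}e^{\mathrm i\boldsymbol l^\top\boldsymbol\vartheta}$ with $\sum_{\boldsymbol l}|b_{\boldsymbol l}|\le B^q$, where $B=\sum_le^{-\sigma^2l^2/2}>1$. Negating all phases shows that $F$ is odd, so $F(\boldsymbol\vartheta)=\mathrm i\sum_{\boldsymbol l}b_{\boldsymbol l}\sin(\boldsymbol l^\top\boldsymbol\vartheta)$. The sums $\sum_{j\le R}\sin(jv)/j$ are bounded uniformly in $R$ and $v$\,\cite{zygmund}. Hence
\[
\Big|\sum_{j\le R}\frac{F(j\boldsymbol\theta)}{j}\Big|\le CB^q .
\]
Class $j$ enters $P_1$ with the weight $j\lceil M/j^2\rceil$, which is within $j$ of $M/j$. Combining the three steps,
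\begin{equation}
\frac{|P_1(\sgn\x^{(k)})|}{A}\le\frac{CMB^q+R^2}{M\ln R}+2(1-\eta)^q+\frac{Cq}{\ln n}.
\end{equation}
Take $q=\lfloor\ln\ln n/(2\ln B)\rfloor$. For a suitable $c_\sigma>0$ and large $n$, the right-hand side is at most $(\ln n)^{-c_\sigma}$.
\end{proof}

\section{Proposed Modifications}\label{sec:mod}

The order $1/\log n$ is attained by changing the transfer function. Let $p=4\lceil\log_2n\rceil$. On $[-2,2]$, let $\psi_p$ be the inverse of $x\mapsto x+x^{p-1}$, and extend it by $\pm1$ outside that interval. The sine departs from linearity at third order, whereas $\psi_p$ does so at order $p-1$. The use of an $l_p$ ball with $p$ of order $\log n$ in place of the cube is familiar from convex relaxations; see\,\cite{kns}. Here we use it without convexifying the problem.

Rescale the instance so that $\max_i(|h_i|+\sum_j|J_{ij}|)=1$. The proposed machine starts from $\x^{(0)}=\boldsymbol0$ and iterates
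\begin{equation}\label{eq:new}
\x^{(k+1)}=\psi_p\big(\x^{(k)}+\tfrac12\y^{(k)}+\sigma\nz^{(k)}\big),\qquad\rr^{(k)}=\sgn\big(\x^{(k)}-\boldsymbol u^{(k)}\big),
\end{equation}
where the thresholds $u_i^{(k)}$ are independent and uniform on $[-1,1]$. This is a monotone open-loop machine. When the noise is injected into the feedback, as in the modified architecture of\,\cite{pco}, it amounts to placing the fixed map $\arcsin\circ\,\psi_p$ in front of the modulator.

\begin{theorem}\label{thm:pos}
Let $n$ be sufficiently large and $\sigma=n^{-8}$. On every $n$-spin instance, with probability at least $1-e^{-n/3}$, one of the configurations $\pm\rr^{(k)}$ with $k\le2n^{16}$ has ratio at least $1/(18p)$.
\end{theorem}

Theorems\,\ref{thm:mono}(a) and \ref{thm:pos} together give the order $\Theta(1/\log n)$ announced in Sec.\,\ref{sec:contri}.

\section{Convergence Analysis}\label{sec:conv}

This section proves Theorem\,\ref{thm:pos}. The normalisation gives $\|\J\|\le1$, and on the box it gives $|y_i|\le1$ and $|E|\le n$. It also gives
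\begin{equation}\label{eq:Elow}
|E^*|\ge1/n .
\end{equation}
Indeed, some $h_i$ or $J_{ij}$ has modulus at least $1/n$. Choose $\s$ uniformly among the configurations that make the corresponding term of $E$ negative. Every other term then has mean zero.

Define
\begin{equation}
U(\x)=E(\x)+\frac2p\sum_ix_i^p,\qquad\nabla U=2\x^{p-1}-\y,\qquad\nabla^2U=\J+2(p-1)\diag(\x^{p-2}).
\end{equation}
We call $\x\in[-1,1]^n$ \emph{$\gamma$-stable} if $\|\nabla U(\x)\|\le\gamma$ and $\nabla^2U(\x)\succeq-\gamma\I$.

\subsection{Quality of Stable States}

The next lemma takes the place of the PL inequality. It is in the spirit of the bounds of Mei et al.\,\cite{mei} for vector spins, but needs only one amplitude per spin.

\begin{lemma}\label{lem:stable}
Let $\x$ be $\gamma$-stable, and put $G=\max\{-E(\x),-E(-\x)\}$. Then
\begin{equation}\label{eq:stable}
|E^*|\le(16p+1)G+16pn\,(2^{-p}+\gamma).
\end{equation}
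In particular, if $\gamma\le(np)^{-2}$ and $n$ is large, one of $\pm\x$ has ratio at least $1/(17p)$.
\end{lemma}
\begin{proof}
Write $S_q=2\sum_i|x_i|^q$. Let $\s$ be a ground state and $\boldsymbol d=\s-\x$, so that $|d_i|\le2$. The two stability conditions give
\[
\y^\top\boldsymbol d\le2S_{p-2}+2\gamma n,\qquad\tfrac12\boldsymbol d^\top\J\boldsymbol d\ge-2(p-1)S_{p-2}-2\gamma n .
\]
As $E$ is quadratic,
\begin{equation}\label{eq:cert}
E^*=E(\x)-\y^\top\boldsymbol d+\tfrac12\boldsymbol d^\top\J\boldsymbol d\ge E(\x)-2pS_{p-2}-4\gamma n .
\end{equation}
Separating the coordinates with $|x_i|\ge\frac12$ from the others gives $S_{p-2}\le4S_p+8n2^{-p}$. Finally,
\[
4G\ge-3E(\x)-E(-\x)=2\x^\top\y\ge2S_p-2\gamma n,
\]
so $S_p\le2G+\gamma n$. Substituting these two bounds into Eq.\,\eqref{eq:cert} yields Eq.\,\eqref{eq:stable}. If $\gamma\le(np)^{-2}$, then the last term of Eq.\,\eqref{eq:stable} is $o(1/n)$, because $2^{-p}\le n^{-4}$. The second claim now follows from Eq.\,\eqref{eq:Elow}.
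\end{proof}

Eq.\,\eqref{eq:cert} also shows that a stable state certifies a lower bound on $E^*$. Such bounds are what the branch-and-bound methods mentioned in\,\cite{pco} require.

\subsection{Reaching Stable States}

We follow the ``improve or localise'' approach to escaping saddle points\,\cite{jin}, and give a direct proof for the nonlinear iteration \eqref{eq:new}. Set
\[
\gamma=(np)^{-2},\qquad\tau=n^2p^5,\qquad\rho=5\tau\sigma\sqrt n,\qquad N=\lceil n^{16}/\tau\rceil,\qquad K=N\tau .
\]
Then $\sigma^{-2}\le K\le2n^{16}$. Divide the first $K$ steps into $N$ windows of length $\tau$. Call a window \emph{calm} if all its noise vectors have norm at most $2\sqrt n$ and the state stays within distance $\rho$ of its value at the start of the window.

If $\|\nz^{(k)}\|\le2\sqrt n$, the argument of $\psi_p$ lies in $[-2,2]^n$, and so
\begin{equation}\label{eq:implicit}
\x^{(k+1)}+(\x^{(k+1)})^{p-1}=\x^{(k)}+\tfrac12\y^{(k)}+\sigma\nz^{(k)} .
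\end{equation}

\emph{At least half of the windows are calm.} By Gaussian concentration, all $K$ noise vectors have norm at most $2\sqrt n$, except with probability at most $Ke^{-n/2}$. Assume that they do, and write $\dl_k=\x^{(k+1)}-\x^{(k)}$. Using $\|\J\|\le1$, the convexity of $x^p$, and Eq.\,\eqref{eq:implicit},
\begin{align*}
U(\x^{(k+1)})-U(\x^{(k)})&\le\big(2(\x^{(k+1)})^{p-1}-\y^{(k)}\big)^\top\dl_k+\tfrac12\|\dl_k\|^2\\
&=-\tfrac32\|\dl_k\|^2+2\sigma\dl_k^\top\nz^{(k)}\le-\|\dl_k\|^2+8\sigma^2n .
\end{align*}
Since $U(\boldsymbol0)=0$ and $U\ge-n$, we get $\sum_{k<K}\|\dl_k\|^2\le9K\sigma^2n$. In at least half of the windows, the sum of the $\|\dl_k\|^2$ is therefore at most $18\tau\sigma^2n$. These windows are calm by the Cauchy--Schwarz inequality.

\emph{A window with an unstable start is rarely calm.} Condition on the past up to the start of a window, and suppose that its initial state $\z$ is not $\gamma$-stable. We claim that the window is calm with probability at most $2^{-8}$.

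If it is calm, Eq.\,\eqref{eq:implicit} for its first step gives $\|\nabla U(\z)\|\le2p\rho+4\sigma\sqrt n\le\gamma$. We may thus assume that $\nabla^2U(\z)$ has an eigenvalue below $-\gamma$. Let $\D=\I+(p-1)\diag(\z^{p-2})$. Then $\I\preceq\D\preceq p\I$ and $\I-\frac12\J=\D-\frac12\nabla^2U(\z)$. Maximising the generalised Rayleigh quotient gives a unit vector $\vv$ with
\[
(\I-\tfrac12\J)\vv=\lambda\D\vv,\qquad\lambda\ge1+\gamma/(2p).
\]
Let $\w_t$ be the displacement from $\z$ after $t$ steps of the window, and let $\nz_0,\dots,\nz_{\tau-1}$ be its noise vectors. If the window is calm, expanding Eq.\,\eqref{eq:implicit} about $\z$ gives
\[
\D\w_{t+1}=(\I-\tfrac12\J)\w_t-\tfrac12\nabla U(\z)+\sigma\nz_t+\boldsymbol e_t,\qquad\|\boldsymbol e_t\|\le p^2\rho^2 .
\]
Multiply by $\lambda^{-t}\vv^\top$ and sum over $t<\tau$. Since $\w_0=\boldsymbol0$,
\[
\lambda^{1-\tau}\vv^\top\D\w_\tau=Z+\sum_{t<\tau}\lambda^{-t}\vv^\top\boldsymbol e_t,\qquad
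Z:=\sum_{t<\tau}\lambda^{-t}\vv^\top\big(\sigma\nz_t-\tfrac12\nabla U(\z)\big).
\]
Calmness thus forces $|Z|\le\lambda^{1-\tau}p\rho+\tau p^2\rho^2$. Given only the past, $Z$ is Gaussian with standard deviation at least $\sigma$. Also $\lambda^{\tau-1}\ge e^{p^2/3}$ for large $n$. The probability of calmness is therefore at most
\[
\frac{\lambda^{1-\tau}p\rho+\tau p^2\rho^2}{\sigma}\le5p^6n^{5/2}e^{-p^2/3}+\frac{25p^{17}}{n}.
\]
This tends to zero, which proves the claim.

\emph{Counting and rounding.} By the claim and a union bound over sets of windows, the probability that $N/4$ or more windows are calm and have an unstable start is at most $2^N(2^{-8})^{N/4}=2^{-N}$. Except with probability $Ke^{-n/2}+2^{-N}$, at least $N/4$ iterates are therefore $\gamma$-stable.

Now condition on the trajectory. The read-out $\rr^{(k)}$ has independent coordinates and mean $\x^{(k)}$. At a $\gamma$-stable iterate, Lemma\,\ref{lem:stable} shows that one of $\pm\rr^{(k)}$ has expected ratio at least $1/(17p)$. Ratios never exceed $1$, so this ratio is at least $1/(18p)$ with probability at least $\frac1{17p}-\frac1{18p}=\frac1{306p}$. The read-outs at different iterations are independent, so they all fail with probability at most $e^{-N/(1224p)}$. For large $n$, the three failure probabilities add up to less than $e^{-n/3}$. This completes the proof of Theorem\,\ref{thm:pos}.\hfill$\square$

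\section{Limits of Other Architectures}\label{sec:pair}

One may hope to improve on Lemma\,\ref{lem:stable} with richer spins, such as phases\,\cite{erementchouk} or vectors\,\cite{hyperspin}. We show that no smooth pairwise design has a stable-state guarantee beyond that of the SDP.

In a \emph{pairwise machine} for a zero-field instance, each spin has a state $\xi_i$ in a smooth manifold without boundary, of any finite dimension. The machine has the energy
\begin{equation}\label{eq:pair}
\mathcal U(\boldsymbol\xi)=\sum_iV_{d_i}(\xi_i)+\sum_{i<j}|J_{ij}|\,W_{\sgn J_{ij}}(\xi_i,\xi_j),\qquad d_i=\sum_j|J_{ij}| .
\end{equation}
The functions $V_d$ and $W_\pm$ are twice continuously differentiable, $W_\pm$ are symmetric, and $\mathcal U$ has compact sublevel sets. Spin $i$ is read out by a common function of $\xi_i$, $d_i$, a private seed and a shared parameter, such as a hyperplane. The seeds are i.i.d., and the shared parameter is independent of them but may depend on $\boldsymbol\xi$. All these choices may depend on the instance. A state is \emph{second-order stable} if the gradient of $\mathcal U$ vanishes there and the Hessian is positive semidefinite.

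Let $E_{\rm SDP}$ be the minimum of $\frac12\sum_{i,j}J_{ij}X_{ij}$ over positive semidefinite matrices $X$ with unit diagonal. We use two published results.
\begin{enumerate}
\item There is a constant $c>0$ such that, for every $N\ge2$, some zero-field instance on $N$ spins has $E_{\rm SDP}/E^*\ge c\ln N$\,\cite{ammn}.
\item For every $\eta>0$, some graph has maximum cut at most $\alpha_{\rm GW}+\eta$ times its SDP cut value $\frac12(\sum_{i<j}J_{ij}-E_{\rm SDP})$\,\cite{fs}.
\end{enumerate}

\begin{theorem}\label{thm:pair}
For every even $n\ge4$ there is a zero-field instance on $n$ spins on which every pairwise machine has a second-order stable state whose read-out has expected ratio at most $C/\ln n$, where $C$ is an absolute constant. For every $\eta>0$ there is a non-negatively weighted graph on which every pairwise machine has a second-order stable state whose expected cut is at most $\alpha_{\rm GW}+\eta$ times the maximum. In both cases, the state is a local minimum of $\mathcal U$ if the single-spin blocks of its Hessian are non-singular.
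\end{theorem}

The construction is a one-coordinate version of Raghavendra's passage from integrality gaps to dictatorship tests\,\cite{raghavendra}. The point here is that it preserves stability for every pairwise machine. Spurious minima of the particular case of vector spins were constructed in\,\cite{ocarroll}.

\begin{proof}
Take a zero-field instance $\J$ on $N$ spins, with optimal SDP matrix $X^*$. Let $X=(1-t)X^*+tI$ for some $t\in(0,1)$. Replace each spin $i$ by twins $(i,+1)$ and $(i,-1)$, with the couplings
\begin{equation}
\tilde J_{(i,a),(j,b)}=\tfrac12(1+abX_{ij})\,J_{ij}.
\end{equation}
No coupling changes sign, and both twins have degree $d_i$. The configuration $s_{(i,a)}=a$ has energy $2(1-t)E_{\rm SDP}$.

Fix a pairwise machine for $\tilde\J$. On states in which all twins agree, its energy is $2\mathcal U_0$, where $\mathcal U_0$ is the expression \eqref{eq:pair} for $\J$ with the same $V_d$ and $W_\pm$. By compactness, $\mathcal U_0$ has a global minimiser $\boldsymbol\xi$. Give both twins of $i$ the state $\xi_i$.

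\emph{This state is poor.} Given the shared parameter, the read-outs are independent, and the twins of $i$ have a common mean $m_i$. The expected energy is therefore $2E(\boldsymbol m)\ge2E^*$, where $E$ and $E^*$ refer to $\J$. So the expected ratio is at most $E^*/((1-t)E_{\rm SDP})$. The first cited result, with $N=n/2$ and $t=\frac12$, gives the first bound. For a graph, the total weight doubles. The expected cut is then at most twice the maximum cut of $\J$, while $s_{(i,a)}=a$ cuts at least $2(1-t)$ times the SDP cut value of $\J$. The second cited result, with $\eta/2$ and small $t$, gives the second bound.

\emph{This state is stable.} Choose a chart around each $\xi_i$, and let $H=(H_{ij})\succeq0$ be the Hessian of $\mathcal U_0$ in block form. Since $\sum_b\frac12(1+abX_{ij})=1$, the gradient of $\mathcal U$ with respect to either twin of $i$ equals $\nabla_i\mathcal U_0=0$. For the same reason, the diagonal Hessian block of either twin is $H_{ii}$. Twins are not coupled to each other, and $X_{ii}=1$. Hence the block between $(i,a)$ and $(j,b)$ is $\frac12(1+abX_{ij})H_{ij}$ in all cases, including $i=j$.

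Write a general displacement of $(i,a)$ as $v_i+aw_i$. The second variation of $\mathcal U$ is
\begin{equation}\label{eq:schur}
2\sum_{i,j}v_i^\top H_{ij}v_j+2\sum_{i,j}X_{ij}\,w_i^\top H_{ij}w_j .
\end{equation}
The first sum is non-negative. Writing $X^*_{ij}=\sum_qg_{iq}g_{jq}$, the second sum equals
\[
(1-t)\sum_q\sum_{i,j}(g_{iq}w_i)^\top H_{ij}(g_{jq}w_j)+t\sum_iw_i^\top H_{ii}w_i\ge0 .
\]
This proves second-order stability.

If every $H_{ii}$ is non-singular, the last expression is positive definite in $\w$. Then $\mathcal U$ is convex in $\w$ near the state. It is also even in $\w$, because exchanging all twins preserves $\tilde\J$. Hence $\mathcal U(\vv,\w)\ge\mathcal U(\vv,\boldsymbol0)\ge\mathcal U(\boldsymbol0,\boldsymbol0)$ nearby, and the state is a local minimum.
\end{proof}

Both bounds are tight. The first is matched up to a constant by Lemma\,\ref{lem:stable}: in zero field, $U$ has the form \eqref{eq:pair}, and its critical points lie in the box because they satisfy $2\|\x\|_\infty^{p-1}\le\|\x\|_\infty$. The second is approached by unit vector spins in $\mathbb R^q$. Each of their second-order stable states gives, under hyperplane rounding, an expected cut of at least $\alpha_{\rm GW}(1-\frac1{q-1})$ times the maximum\,\cite{mei}.

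\section{Conclusion and Outlook}\label{sec:conclusion}

With a suitable transfer function, a fixed-gain machine with one amplitude per spin is a polynomial-time approximation algorithm for all Ising problems, and its guarantee has the same order as that of semidefinite programming. No monotone open-loop design improves on this order within $\exp(n^{1-\epsilon})$ iterations. An assumption on the instance, such as the PL inequality of\,\cite{pco}, is therefore unavoidable if such a machine is to approach the optimum efficiently.

The results have limits. Theorem\,\ref{thm:mono} uses an external field. It does not cover momentum, per-spin error correction, or feedback that suppresses the field. Theorem\,\ref{thm:noise} uses unequal degrees, and neither theorem covers an ECIM that is both overdriven and run at vanishing noise. Theorem\,\ref{thm:pair} shows that poor stable states exist, but not that a given schedule reaches them. The polynomial in Theorem\,\ref{thm:pos} is far too large to predict laboratory running times. It remains to find the constant in the order $1/\log n$, and to decide whether the unmodified sine can attain this order without being overdriven.

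\end{document}
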